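\documentclass{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\title{Complete Facial Reduction for Singular $H_\infty$ Control:\\ It\^o State Feedback and Markov Jump Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

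\begin{document}
\maketitle

\begin{abstract}
For deterministic plants, the degeneracy of the linear matrix inequality (LMI) problem of $H_\infty$ control is explained, and can be removed, by invariant zeros. We prove such a result for two classes of plants that have no transfer function: It\^o systems with multiplicative noise under static state feedback, and Markov jump systems, without direct feedthrough from disturbance to controlled output, under mode-dependent output feedback. We assume that a mean square stabilizing controller exists, and impose no rank or zero conditions. The zeros are now tuples of matrices. Removing the stable and critical ones yields an explicit LMI problem that is strongly feasible together with its dual and attains the optimal level. Its strict solutions lift to the original problem by linear algebra. For state feedback, a level is achievable if and only if one reduced Riccati equation has a positive definite stabilizing solution that satisfies finitely many explicit inequalities. Unlike in the deterministic theory, the inequality at a critical zero involves that solution, and the classical formula for the optimal level as a maximum of separate terms fails.
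\end{abstract}

\section{Introduction}\label{sec:intro}

Interior-point methods for an LMI problem rely on strong feasibility of the problem and of its dual. Waki and Sebe \cite{WS16} showed that the dual arising in $H_\infty$ state feedback control loses this property when the plant has an invariant zero in the closed left half plane or a rank deficient feedthrough. They also observed that facial reduction \cite{BW81} then acts on the plant itself: it cancels a stable zero or inserts a differentiator. Zeros on the imaginary axis were left open.

Their observation suggests reading facial reduction as a \emph{definition} of zeros where no transfer function or Kronecker form is available. The purpose of this paper is to solve two singular $H_\infty$ problems in this way:
\begin{itemize}
\item[(I)] static state feedback for It\^o systems whose noise depends on the state, the control and the disturbance;
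\item[(II)] full-order, mode-dependent output feedback for Markov jump systems with $D_{11}=O$.
\end{itemize}
In both we assume that a stabilizing controller exists. The feedthrough matrices $D_{12}$ and $D_{21}$ may have any rank, and zeros of any multiplicity may lie on the stability boundary or at infinity.

We first show that the dual fails to be strongly feasible exactly when there is a stable or critical zero, where a zero is a tuple of square matrices (Theorem \ref{thm:nsf}). The main result, Theorem \ref{thm:main}, removes these zeros one by one. It ends with an explicit LMI problem that is strongly feasible together with its dual. At every level $\gamma$, the strict solutions of this problem are exactly the compressions of the original ones to the subspace on which they are bounded. For Problem (I) this gives a test by a single Riccati equation (Theorem \ref{thm:riccati}). For Problem (II) it also decides almost disturbance decoupling by measurement feedback (Corollary \ref{cor:add}).

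The difficulty lies in the critical zeros. For a deterministic plant, such a zero contributes a bound at one frequency, and the optimal level is the maximum of these bounds and the level of a reduced problem. With noise or jumps, a critical mode can excite the other modes persistently. We show that it still contributes exactly one matrix inequality, but that this inequality contains the remaining Lyapunov matrix. The coupling changes the optimal level, and under output feedback it can prevent the removal of stable zero dynamics.

\subsection{Related literature}

The deterministic singular problem was solved by Stoorvogel and Trentelman \cite{ST90} for zeros at infinity under state feedback, and by Scherer \cite{Sch92a,Sch92b} in general. Helmersson \cite{Hel12} used the Kronecker form to separate the bounded from the unbounded variables of the LMI. Facial reduction of the deterministic output feedback problem is studied in \cite{WS20}, and \cite{WES19} derives from it the maximum formula for scalar channels. For deterministic plants we claim only a different proof of this kind of reduction.

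For It\^o systems, the bounded real lemma is due to Hinrichsen and Pritchard \cite{HP98}, and the Riccati theory is developed in \cite{Damm04,DMS13}. The LMI conditions for Problem (II) are those of de Farias, Geromel, do Val and Costa \cite{dF00}; see also \cite{CFT13}. The LMI conditions in these works apply to singular plants, and they are our starting point. Two recent papers reduce related stochastic inequalities. Ackermann and Reis \cite{AR26} deflate the passivity inequality with singular feedthrough, and \cite{Max27} computes the maximal stabilizable subspace from semidefinite solutions of a homogeneous LMI. We know of no earlier counterpart of Scherer's reduction at general levels $\gamma$ for (I) or (II).

Three tools are borrowed. Factoring an inequality through a contraction after a Cayley transform is as in \cite{Ran96}. Lemma \ref{lem:pf} is a real form of the Perron--Frobenius theorem of \cite{EH78}. Obtaining a Riccati solution by maximizing a trace follows \cite{AZ00}.

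Section \ref{sec:pre} puts both problems into one form. Section \ref{sec:zeros} introduces the zeros and Section \ref{sec:red} removes them. Section \ref{sec:ex} contains two examples, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\subsection{Notation and symbols}

$\Sy^n$ is the space of real symmetric $n\times n$ matrices, ordered by $\succeq$ and $\succ$. We write $\He(A)=A+A^T$ and $A\bullet B=\tr(AB^T)$. The $i$th unit vector is $e_i$. Matrices may be empty, and an empty square matrix counts as positive definite.

\section{Preliminary}\label{sec:pre}

\subsection{LMI problems and strong feasibility}

Let $F_1,\dots,F_m$ be linearly independent symmetric matrices. The dual of the LMI problem $\inf\{c^Tx:\sum_jx_jF_j\succeq F_0\}$ is $\sup\{F_0\bullet Y:F_j\bullet Y=c_j,\ Y\succeq O\}$. Each is \emph{strongly feasible} if it has a feasible point at which its matrix inequality is strict. We use two standard facts.

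\begin{theorem}[{see \cite[Section 2]{WS16}}]\label{thm:alt}
If one of the two problems is strongly feasible and the other is feasible, then their values agree and the latter has an optimal solution. The dual fails to be strongly feasible if and only if some $\hat x\ne0$ satisfies $\sum_j\hat x_jF_j\succeq O$ and $c^T\hat x\le0$.
\end{theorem}

\begin{lemma}[Finsler]\label{lem:finsler}
If $N\succeq O$ and the symmetric matrix $M$ is positive definite on $\ker N$, then $M+\tau N\succ O$ for all large $\tau$.
\end{lemma}

\subsection{Two $H_\infty$ control problems}

In Problem (I) the plant is
\begin{equation}\label{ito}
\left\{\begin{aligned}
dx&=(Ax+B_1w+B_2u)\,dt+\sum_{i=1}^d(A_ix+B_{1i}w+B_{2i}u)\,d\beta_i,\\
z&=C_1x+D_{11}w+D_{12}u,
\end{aligned}\right.
\end{equation}
with independent standard Brownian motions $\beta_i$. The controllers are $u=Kx$.

In Problem (II), $\theta(t)$ is a Markov chain on $\{1,\dots,\nu\}$ with generator $(\pi_{ab})$, and the plant is
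\begin{equation}\label{jump}
\dot x=A^\theta x+B_1^\theta w+B_2^\theta u,\qquad z=C_1^\theta x+D_{12}^\theta u,\qquad y=C_2^\theta x+D_{21}^\theta w.
\end{equation}
The controllers are $\dot x_c=A_c^\theta x_c+B_c^\theta y$, $u=C_c^\theta x_c$, with $\dim x_c=\dim x$.

A controller is \emph{stabilizing} if the closed loop with $w=0$ is exponentially stable in mean square. Its \emph{gain} is the supremum of $\|z\|/\|w\|$ over adapted $w$ with $0<\|w\|^2=\mathbb{E}\int_0^\infty|w|^2dt<\infty$, for zero initial state and all initial modes. The \emph{optimal level} $\gamma^*$ is the infimum of the gains of stabilizing controllers. Appendix \ref{app:lmi} explains how the following form of the known conditions is obtained.

\begin{theorem}[\cite{HP98,DMS13,dF00,CFT13}]\label{thm:known}
Let $\gamma>0$.

\textup{(I)} For \eqref{ito}, put $f=-(A^Tp+\sum_iA_i^Tq_i+C_1^Tv)$. Then $\gamma>\gamma^*$ if and only if, for some $X\succ O$, the quadratic form in $(p,q_1,\dots,q_d,v,w)$
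\begin{equation}\label{formI}
2p^TXf+\sum_iq_i^TXq_i+\gamma(|v|^2+|w|^2)-2w^T\Big(B_1^Tp+\sum_iB_{1i}^Tq_i+D_{11}^Tv\Big)
\end{equation}
is positive definite on both $\cL_1=\{B_2^Tp+\sum_iB_{2i}^Tq_i+D_{12}^Tv=0\}$ and $\cL_0=\{p=0\}$.

\textup{(II)} For \eqref{jump} and a mode $a$, put $\bar A^a=A^a+\frac12\pi_{aa}I$,
\[
f=-\Big(\bar A^{aT}p+\sum_{b\ne a}\sqrt{\pi_{ab}}\,q_b+C_1^{aT}v\Big),\qquad g=\bar A^ax+B_1^aw.
\]
Then $\gamma>\gamma^*$ if and only if there are symmetric $X_a,Y_a$ such that, for every $a$, we have $\left(\begin{smallmatrix}X_a&I\\I&Y_a\end{smallmatrix}\right)\succ O$ and the forms
\begin{align}
&2p^TX_af+\sum_{b\ne a}q_b^TX_bq_b+\gamma(|v|^2+|w|^2)-2w^TB_1^{aT}p,\label{formIIa}\\
-{}&2x^TY_ag-\sum_{b\ne a}\pi_{ab}x^TY_bx+\gamma(|v|^2+|w|^2)-2v^TC_1^ax\label{formIIb}
\end{align}
are positive definite on $\{B_2^{aT}p+D_{12}^{aT}v=0\}$ and on $\{C_2^ax+D_{21}^aw=0\}$, respectively.
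\end{theorem}

\subsection{A common form of the LMI problems}\label{subsec:common}

A \emph{side} of sign $\sigma\in\{+,-\}$ and order $n$ consists of a matrix $S\in\R^{n\times m}$, finitely many matrices $T_j\in\R^{n\times m}$ and $U_j\in\R^{n\times m'}$, and affine functions $Q(\gamma)\in\Sy^m$ and $R(\gamma)\in\Sy^{m'}$. For $X\in\Sy^n$ put
\[
\cF(X)=\sigma\Big(\sum_jT_j^TXT_j-S^TXS\Big),\qquad \cG(X)=\sigma\sum_jU_j^TXU_j.
\]
Given one side of each sign and $C\in\R^{n_+\times n_-}$, consider
\begin{equation}\label{LMI}
\left\{\begin{array}{cl}
\inf_{\gamma,X_+,X_-}&\gamma\\
\mbox{sub.\ to}&\cF_\sigma(X_\sigma)+Q_\sigma(\gamma)\succeq O,\quad \cG_\sigma(X_\sigma)+R_\sigma(\gamma)\succeq O\quad(\sigma=\pm),\\[2pt]
&\begin{pmatrix}X_+&C\\C^T&X_-\end{pmatrix}\succeq O,\quad\gamma\ge0.
\end{array}\right.
\end{equation}
We speak of the \emph{dynamic}, \emph{static} and \emph{coupling} inequalities, in this order. For $\gamma>0$, let $\cX(\gamma)$ be the set of pairs $(X_+,X_-)$ that satisfy all of them strictly.

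Both problems have this form, because $2p^TXf=\frac12(p+f)^TX(p+f)-\frac12(p-f)^TX(p-f)$. Problem (I) has an empty minus side. With coordinates $\xi$ on $\cL_1$ and $\xi'$ on $\cL_0$, its plus side is
\[
S\xi=\frac{p-f}{\sqrt2},\qquad T_0\xi=\frac{p+f}{\sqrt2},\qquad T_i\xi=q_i,\qquad U_i\xi'=q_i,
\]
and $Q(\gamma)$, $R(\gamma)$ represent the terms of \eqref{formI} that do not contain $X$.

For Problem (II), take one copy of the variables for each mode, marked by a superscript $a$, and let $p,f,x,g$ denote the stacked vectors. Both sides have order $\nu\dim x$, there are no static inequalities, $C=I$, and for $a\neq b$
\begin{align*}
\sigma=+:&\quad S\xi=(p-f)/\sqrt2,\quad T_0\xi=(p+f)/\sqrt2,\quad T_{ab}\xi=e_b\otimes q^a_b,\\
\sigma=-:&\quad S\xi=(x-g)/\sqrt2,\quad T_0\xi=(x+g)/\sqrt2,\quad T_{ab}\xi=\sqrt{\pi_{ab}}\,e_b\otimes x^a.
\end{align*}
The matrices $Q_\pm(\gamma)$ represent the remaining terms of \eqref{formIIa} and \eqref{formIIb}, summed over $a$. The blocks of the inequalities that belong to a single mode are the conditions of Theorem \ref{thm:known} for the diagonal blocks of $X_\pm$. All other blocks vanish when $X_\pm$ are block diagonal.

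In both problems, therefore, $\cX(\gamma)\ne\emptyset$ if and only if $\gamma>\gamma^*$. In particular \eqref{LMI} is strongly feasible if and only if a stabilizing controller exists, and its value is then $\gamma^*$.

\section{Conditions for the dual not to be strongly feasible}\label{sec:zeros}

For a tuple $\Lambda=(\Lambda_j)$ of real $k\times k$ matrices, define mutually adjoint maps on $\Sy^k$ by
\[
\Phi_\Lambda(W)=\sum_j\Lambda_j^TW\Lambda_j,\qquad\Phi_\Lambda^*(W)=\sum_j\Lambda_jW\Lambda_j^T,
\]
and let $\rho(\Lambda)$ be their spectral radius. The tuple is \emph{irreducible} if the $\Lambda_j$ have no common invariant subspace other than $\{0\}$ and $\R^k$.

\begin{definition}\label{def:zero}
A \emph{zero} of a side is a tuple $\Lambda$ of size $k\ge1$, together with a matrix $H\in\R^{n\times k}$ of full column rank, such that
\begin{align*}
\sigma=+:&\quad H^TS=\textstyle\sum_j\Lambda_j^TH^TT_j,\\
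\sigma=-:&\quad H^TT_j=\Lambda_jH^TS\ \mbox{ and }\ H^TU_j=O\quad\mbox{for all }j.
\end{align*}
It is \emph{stable} if $\rho(\Lambda)<1$ and \emph{critical} if $\rho(\Lambda)=1$. It is \emph{removable} if either $\Phi_\Lambda(I)\prec I$, or $\Lambda$ is irreducible and $\Phi_\Lambda(I)=I$.
\end{definition}

A removable zero is stable in the first case and critical in the second.

\begin{lemma}\label{lem:pf}
If $\Lambda$ is irreducible and $\rho(\Lambda)=1$, then the fixed points of $\Phi^*_\Lambda$ are the multiples of one matrix $Z\succ O$. The same holds for $\Phi_\Lambda$.
\end{lemma}
\begin{proof}
A linear map that preserves the semidefinite cone has an eigenvector in that cone for its spectral radius. So there is a nonzero fixed point $Z\succeq O$. The range of any such fixed point is invariant under all $\Lambda_j$, and hence $Z\succ O$. If $Z'$ is also fixed, then $Z'-\mu Z$ is positive semidefinite and singular for some $\mu$, and so it is zero. For $\Phi_\Lambda$, use the transposed tuple, which is also irreducible.
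\end{proof}

The next proposition is proved in Appendix \ref{app:zero}.

\begin{proposition}\label{prop:zero}
For a side of either sign the following are equivalent.
\begin{itemize}
\item[(a)] Some nonzero $\hat X\succeq O$ satisfies $\cF(\hat X)\succeq O$ and $\cG(\hat X)\succeq O$.
\item[(b)] The side has a stable or critical zero.
\item[(c)] The side has a removable zero.
\end{itemize}
For a removable zero, $\hat X=HH^T$ satisfies \textup{(a)}.
\end{proposition}

\begin{theorem}\label{thm:nsf}
The dual of \eqref{LMI} fails to be strongly feasible if and only if one of the sides has a stable or critical zero.
\end{theorem}
\begin{proof}
The last line of \eqref{LMI} shows that the coefficient matrices are linearly independent. It also shows that a certificate $(\hat\gamma,\hat X_+,\hat X_-)$ in Theorem \ref{thm:alt} has $\hat\gamma=0$ and $\hat X_\pm\succeq O$. The conditions on $\hat X_+$ and $\hat X_-$ then separate, and Proposition \ref{prop:zero} applies.
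\end{proof}

For Problem (I), the condition reads as follows in terms of the plant. The proof is in Appendix \ref{app:ito}.

\begin{proposition}\label{prop:ito}
The dual of \eqref{LMI} for plant \eqref{ito} fails to be strongly feasible if and only if one of the following holds.
\begin{itemize}
\item[(i)] Some $u$ satisfies $B_2u\ne0$, $D_{12}u=0$ and $B_{2i}u=0$ for all $i$.
\item[(ii)] There are $K$, $\Gamma_0,\dots,\Gamma_d$ and a nonempty $H$ of full column rank with
\begin{gather*}
(A+B_2K)H=H\Gamma_0,\qquad(A_i+B_{2i}K)H=H\Gamma_i,\qquad(C_1+D_{12}K)H=O,\\
\He(\Gamma_0)+\textstyle\sum_{i=1}^d\Gamma_i^T\Gamma_i\preceq O.
\end{gather*}
\end{itemize}
\end{proposition}

Condition (i) is a zero at infinity. Condition (ii) gives a motion $x=H\eta$ with $z=0$ along which $\mathbb{E}|\eta|^2$ does not increase. For $d=0$ these are the two cases found in \cite{WS16}. For $d\ge1$, zeros of every size are needed: if $C_1=O$, $D_{12}=I$ and $(A,A_1)$ is irreducible, then $H$ in (ii) must be square.

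\section{Reduction of LMI problem \eqref{LMI} by using stable and critical zeros}\label{sec:red}

\subsection{Removal of one zero}\label{subsec:one}

Let $(\Lambda,H)$ be a removable zero of one side. Let the columns of $J$ be an orthonormal basis of $\ker H^T$. Let the columns of $V$ and $V'$ be bases of
\[
\{\xi:H^TS\xi=0,\ H^TT_j\xi=0\mbox{ for all }j\}\quad\mbox{and}\quad\{\xi':H^TU_j\xi'=0\mbox{ for all }j\}.
\]
The \emph{reduced side} has the same sign, order $n-k$, variable $\tilde X$, and data
\begin{equation}\label{reddata}
\tilde S=J^TSV,\quad\tilde T_j=J^TT_jV,\quad\tilde Q=V^TQV,\quad\tilde U_j=J^TU_jV',\quad\tilde R=V'^TRV'.
\end{equation}
We replace $C$ by $J^TC$ if $\sigma=+$ and by $CJ$ if $\sigma=-$. The other side is unchanged.

If the zero is critical, one more inequality is added. Take $Z$ from Lemma \ref{lem:pf} and put $\Theta_j=Z^{-1/2}\Lambda_jZ^{1/2}$, so that $\sum_j\Theta_j\Theta_j^T=I$. For $\Xi\in\R^{m\times k}$ define $N_j(\Xi)=T_j\Xi-S\Xi\Theta_j$, and let
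\[
\cK=\Big\{\Xi\in\R^{m\times k}:\ \sum_jN_j(\Xi)\Theta_j^T=O,\ \ H^TN_j(\Xi)=O\mbox{ for all }j\Big\}.
\]
The \emph{boundary block} of the zero is the matrix, in any basis of the linear space $\cK$, of the quadratic form
\begin{equation}\label{boundary}
\Xi\longmapsto\sigma\sum_j\tr\big(N_j(\Xi)^TJ\tilde XJ^TN_j(\Xi)\big)+\tr\big(\Xi^TQ(\gamma)\Xi\big).
\end{equation}
We append it to the static inequality as a diagonal block. This amounts to one new matrix $\tilde U$ for each column of each $J^TN_j$. The reduced problem is thus again of the form \eqref{LMI}, and its construction does not depend on $\gamma$.

\begin{proposition}\label{prop:step}
For every $\gamma>0$, the strict solutions of the reduced problem are exactly the pairs obtained from $\cX(\gamma)$ by replacing $X_\sigma$ with $J^TX_\sigma J$. A preimage can be constructed by solving linear equations and choosing at most two scalars large enough.
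\end{proposition}

The proof is in Appendix \ref{app:step}. It has to eliminate the off-diagonal block of $X_\sigma$ at a critical zero. The uniqueness in Lemma \ref{lem:pf} turns the matrix inequality for that block into a single scalar inequality. In this inequality the block is the Lagrange multiplier of the constraint $\sum_jN_j\Theta_j^T=O$.

\begin{remark}\label{rem:det}
For a deterministic plant there is only one matrix $T_0$. Then $\Theta_0$ is orthogonal, $N_0=O$ on $\cK$, and \eqref{boundary} does not contain $\tilde X$. It is a test at the frequency determined by $\Theta_0$, so $\gamma^*$ is a maximum of separate terms, as in \cite{Sch92a,Sch92b,WES19}. This covers the zeros on the imaginary axis excluded in \cite{WS16}. With several $T_j$, the $N_j$ need not vanish.
\end{remark}

\subsection{Complete reduction}

\begin{theorem}\label{thm:main}
Suppose that \eqref{LMI} is strongly feasible, as it is in Problems \textup{(I)} and \textup{(II)} whenever a stabilizing controller exists. Apply the construction of Subsection \ref{subsec:one} repeatedly, in any order, until no removable zero is left. This takes at most $n_++n_-$ steps. Let $J_\sigma$ be the product of the matrices $J$ used on side $\sigma$, and mark the final problem by a tilde.
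\begin{itemize}
\item[(a)] For every $\gamma>0$,
\[
\tilde\cX(\gamma)=\{(J_+^TX_+J_+,\ J_-^TX_-J_-):(X_+,X_-)\in\cX(\gamma)\},
\]
and preimages are constructed as in Proposition \ref{prop:step}.
\item[(b)] The final problem and its dual are strongly feasible. Both attain their optimal value, which equals that of \eqref{LMI}.
\item[(c)] On each side, the final dynamic inequality has size at most $m$ and the final static inequality has size at most $m'+nm$.
\item[(d)] Whenever $\cX(\gamma)\ne\emptyset$,
\[
\im J_\sigma=\{y:\ y^TX_\sigma y\mbox{ is bounded on }\cX(\gamma)\}.
\]
In particular, $\im J_\sigma$ does not depend on the choices made.
\end{itemize}
\end{theorem}
\begin{proof}
Each step lowers $n_++n_-$, and (a) follows from Proposition \ref{prop:step} by induction.

By (a), the final problem is strongly feasible. The value of a strongly feasible problem is the infimum over its strict solutions, so the value is unchanged. By Proposition \ref{prop:zero} and Theorem \ref{thm:nsf}, the final dual is strongly feasible. Theorem \ref{thm:alt} now gives (b).

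The dynamic inequality never grows. A zero of size $k$ adds a block of size $\dim\cK\le km$, and the sizes $k$ on one side sum to at most $n$. This proves (c).

The set $\tilde\cX(\gamma)$ is bounded. Otherwise a limit of normalized elements would give a matrix as in Proposition \ref{prop:zero}(a) for one of the final sides. Hence $y^TX_\sigma y$ is bounded for $y\in\im J_\sigma$. Now let $y\notin\im J_\sigma$. Consider the last stage at which $y=J'y'$ for some $y'$, where $J'$ is the product of the matrices $J$ used so far on this side. The next zero of this side has $H^Ty'\ne0$. By Proposition \ref{prop:zero}, adding $\tau HH^T$ with $\tau\ge0$ to a strict solution at this stage gives a strict solution. We lift it to $\cX(\gamma)$ by Proposition \ref{prop:step}. Then $y^TX_\sigma y\ge\tau|H^Ty'|^2$, which is unbounded.
\end{proof}

Thus $\gamma^*$ is the value of a problem that satisfies the assumptions of interior-point methods. For $\gamma>\gamma^*$, a lifted solution gives a controller by the usual formulas behind Theorem \ref{thm:known}. An optimal controller need not exist.

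Because the final problem attains its value, it can be examined at $\gamma=0$. For Problem (II) the following corollary is a Markov jump counterpart of the conditions for almost disturbance decoupling by measurement feedback in \cite{Wil82,Sch92b}.

\begin{corollary}\label{cor:add}
In Problem \textup{(I)} or \textup{(II)}, suppose that a stabilizing controller exists. Then $\gamma^*=0$ if and only if $\tilde Q_\pm(0)$, $\tilde R_\pm(0)$ and $\tilde C=J_+^TCJ_-$ all vanish.
\end{corollary}
\begin{proof}
If they vanish, then $(\gamma,\tilde X_+,\tilde X_-)=(0,O,O)$ is feasible.

For the converse, change the sign of $w$ on the plus side and of $v$ on the minus side. This change of variables leaves $S,T_j,U_j$ unchanged and reverses the signs of the forms $Q(0)$ and $R(0)$. It preserves $\im V$, $\im V'$ and, acting on columns, $\cK$ and the $N_j$. So every reduced side has such a symmetry. If $\gamma^*=0$, Theorem \ref{thm:main}(b) gives a feasible point $(0,\tilde X_+,\tilde X_-)$. By the symmetry,
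\[
\tilde\cF_\sigma(\tilde X_\sigma)\pm\tilde Q_\sigma(0)\succeq O,\qquad\tilde\cG_\sigma(\tilde X_\sigma)\pm\tilde R_\sigma(0)\succeq O.
\]
Adding the two signs and using Proposition \ref{prop:zero}, we get $\tilde X_\sigma=O$. These inequalities and the coupling inequality then force the stated matrices to vanish.
\end{proof}

\subsection{Reduction to a Riccati equation for state feedback}

Assume now that the minus side is empty. The final matrix $\tilde S$ has full row rank, since a nonzero $h$ with $h^T\tilde S=0$ would give a stable zero with all $\Lambda_j=0$. Choose coordinates in which $\tilde S=(I,O)$, and partition $\tilde T_j=(\hat A_j,\hat B_j)$ and $\tilde Q(\gamma)=(Q_{il})_{i,l=1,2}$ accordingly. Put
\[
M_{21}(X)=Q_{21}+\sum_j\hat B_j^TX\hat A_j,\qquad M_{22}(X)=Q_{22}+\sum_j\hat B_j^TX\hat B_j.
\]
The \emph{reduced Riccati equation} is
\begin{equation}\label{riccati}
X=Q_{11}+\sum_j\hat A_j^TX\hat A_j-M_{21}(X)^TM_{22}(X)^{-1}M_{21}(X).
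\end{equation}
It has the discrete-time form because of the Cayley transform in Subsection \ref{subsec:common}. A symmetric solution is \emph{stabilizing} if $M_{22}(X)\succ O$ and the tuple $(\hat A_j-\hat B_jM_{22}(X)^{-1}M_{21}(X))_j$ has $\rho<1$.

\begin{theorem}\label{thm:riccati}
Let plant \eqref{ito} be mean square stabilizable by state feedback, and let $\gamma>0$. There is a stabilizing $K$ with gain less than $\gamma$ if and only if \eqref{riccati} has a stabilizing solution $X(\gamma)$ and
\[
X(\gamma)\succ O,\qquad\tilde\cG(X(\gamma))+\tilde R(\gamma)\succ O.
\]
The stabilizing solution is unique.
\end{theorem}

The last inequality has one block inherited from $\cL_0$ and one block for each critical zero that was removed. The proof is in Appendix \ref{app:riccati}.

\section{Examples}\label{sec:ex}

In this section, numerical subscripts on $p,q,v,x,u$ denote components.

\subsection{Failure of the maximum formula}

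Consider Problem (I) for
\[
dx_1=(u_1+w)\,dt,\qquad dx_2=(x_2+u_2)\,dt+\kappa u_1\,d\beta,\qquad z=(u_1,u_2).
\]
On $\cL_1$ we have $v=-(p_1+\kappa q_2,\ p_2)$, and
\[
S\xi=(p_1,2p_2)/\sqrt2,\qquad T_0\xi=(p_1,0)/\sqrt2,\qquad T_1\xi=q.
\]
So $H=e_1$ and $\Lambda=(1,0)$ form a critical zero. The reduced variable is a scalar $\tilde X>0$, and the block inherited from $\cL_0$ is then positive definite. The reduced dynamic form is
\[
\tilde X(q_2^2-2p_2^2)+\gamma(\kappa^2q_2^2+p_2^2+w^2).
\]
It is positive definite if and only if $\tilde X<\gamma/2$. No removable zero remains, and $X(\gamma)=\gamma/2$. The space $\cK$ is given by $p_2=q_1=0$, and \eqref{boundary} becomes
\[
\tilde Xq_2^2+\gamma(p_1+\kappa q_2)^2+\gamma w^2-2wp_1.
\]
This is positive definite if and only if $(\gamma^2-1)\tilde X>\gamma\kappa^2$. Hence $\gamma^*=\sqrt{1+2\kappa^2}$.

Without the boundary block, the reduced problem has value $0$. The test of Remark \ref{rem:det}, which imposes $N_j=O$, gives the bound $1$. The maximum of the two is smaller than $\gamma^*$ by an arbitrarily large factor.

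\subsection{Stable zero dynamics that cannot be removed}

Consider Problem (II) with two modes, $\pi_{12}=\pi_{21}=2$, $\epsilon_1=1$, $\epsilon_2=-1$ and
\[
\dot x_1=u_1,\qquad\dot x_2=\epsilon_\theta x_1-x_2,\qquad z=x_2-u_2,\qquad y=x_1+w.
\]
This plant can be stabilized. On the plus side $v=0$ and $B_1=O$, so the strict inequality does not depend on $\gamma>0$ and is preserved when $X_+$ is scaled up. Thus $J_+$ is empty and this side imposes no condition. On the minus side $w^a=-x_1^a$, and the parts of $S\xi$ and $T_0\xi$ in mode $a$ are
\[
(2x_1^a,\ 3x_2^a-\epsilon_ax_1^a)/\sqrt2\qquad\mbox{and}\qquad(0,\ \epsilon_ax_1^a-x_2^a)/\sqrt2.
\]
There is a critical zero of size two, with $H=I_2\otimes e_1$, $\Lambda_0=O$, $\Lambda_{ab}=e_be_a^T$ and $Z=I$. Write $Y\in\Sy^2$ for the reduced variable. After minimizing over $v$, the reduced dynamic inequality is
\begin{equation}\label{ex2}
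4Y-2\diag(Y_{22},Y_{11})\succ\gamma^{-1}I.
\end{equation}
For $\Xi=(\xi_1,\xi_2)$, the equations of $\cK$ amount to $S\xi_b=T_{ab}\xi_a$ for $a\ne b$. Their solutions have, in column $a$, $x^a=c\,(1,\epsilon_a/5)$ and $x^b=0$, with one scalar $c$. Then $N_{ab}=O$, and minimizing \eqref{boundary} over $v$ leaves
\[
c^2\Big(2\gamma-\frac{2}{25\gamma}-\frac{8}{25}\tr Y\Big).
\]
Inequality \eqref{ex2} forces $\tr Y>1/\gamma$, and multiples of $I$ realize every such trace. Hence $\gamma^*=1/\sqrt5$.

Taken alone, \eqref{ex2} has a stable zero, which comes from the stable state $x_2$. The boundary block bounds $Y$ from above and so keeps this state in the problem. Dropping $Y$ from that block would give the wrong value $1/5$.

\section{Conclusion}\label{sec:conc}

We have given a complete facial reduction for It\^o state feedback, and for Markov jump output feedback with $D_{11}=O$, assuming that a stabilizing controller exists. A stable zero is deleted, and a critical zero is exchanged for one boundary block. What remains is strongly feasible together with its dual, and for state feedback it is solved by one Riccati equation.

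The results are statements in exact arithmetic. Once a zero is known, its removal and the lifting use only linear algebra. We do not claim that a zero can always be found from an eigenvalue problem, since Proposition \ref{prop:ito}(ii) already contains a question of mean square stabilization. Locating zeros reliably in floating point arithmetic remains to be studied.

\appendix

\section{How to obtain the conditions of Theorem \ref{thm:known}}\label{app:lmi}

The projection lemma \cite{GA94,IS94} states that $M+\He(P_1^TYP_2)\succ O$ has a solution $Y$ if and only if $M$ is positive definite on $\ker P_1$ and on $\ker P_2$.

For Problem (I), put $u=Kx$ and $g_i=A_ix+B_{1i}w+B_{2i}u$. By the bounded real lemma \cite{HP98,DMS13}, $K$ is stabilizing with gain less than $\gamma$ if and only if, for some $X\succ O$, the form
\[
\gamma|w|^2-\gamma^{-1}|z|^2-2x^TX^{-1}(Ax+B_1w+B_2u)-\sum_ig_i^TX^{-1}g_i
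\]
in $(x,w)$ is positive definite. Substitute $x=Xp$ and $Y=KX$, and use
\[
-g_i^TX^{-1}g_i=\min_{q_i}(q_i^TXq_i-2q_i^Tg_i),\qquad-\gamma^{-1}|z|^2=\min_v(\gamma|v|^2-2v^Tz).
\]
The condition becomes positive definiteness of \eqref{formI} minus $2(B_2^Tp+\sum_iB_{2i}^Tq_i+D_{12}^Tv)^TYp$. The projection lemma eliminates $Y$.

For Problem (II), the conditions of \cite{dF00,CFT13}, up to Schur complements and scaling by $\gamma$, are the following. There are $X_a,Y_a,K_a,L_a$ with $\left(\begin{smallmatrix}X_a&I\\I&Y_a\end{smallmatrix}\right)\succ O$ such that, for each $a$, the forms
\begin{gather*}
\gamma|w|^2-\gamma^{-1}|(C_1^a+D_{12}^aK_a)x|^2-2x^TX_a^{-1}\big((A^a+B_2^aK_a)x+B_1^aw\big)-\sum_b\pi_{ab}x^TX_b^{-1}x,\\
\gamma|w|^2-\gamma^{-1}|C_1^ax|^2-2x^TY_a(A^ax+B_1^aw)-2x^TL_a(C_2^ax+D_{21}^aw)-\sum_b\pi_{ab}x^TY_bx
\end{gather*}
are positive definite. We treat the first as above and eliminate $K_aX_a$. In the second we introduce $v$ and eliminate $L_a$. The conditions on $\{p=0\}$ and $\{x=0\}$ hold automatically, which leaves \eqref{formIIa} and \eqref{formIIb}.

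\section{Proofs}

\subsection{Proof of Proposition \ref{prop:zero}}\label{app:zero}

For a given $H$, put $S_H=H^TS$ and let $T_H$ be the block column of the matrices $H^TT_j$. Let $\bar\Lambda$ be the block column of the $\Lambda_j$, so that $\Phi_\Lambda(I)=\bar\Lambda^T\bar\Lambda$.

(a)$\Rightarrow$(b). Write $\hat X=HH^T$ with $H$ of full column rank. If $\sigma=+$, then $|S_H\xi|\le|T_H\xi|$ for all $\xi$. The map $T_H\xi\mapsto S_H\xi$, extended by zero on $(\im T_H)^\perp$, is a contraction. Thus $S_H=\bar\Lambda^TT_H$ with $\|\bar\Lambda\|\le1$. If $\sigma=-$, the same argument gives $T_H=\bar\Lambda S_H$ with $\|\bar\Lambda\|\le1$, and $\cG(\hat X)\succeq O$ gives $H^TU_j=O$. In both cases we have a zero with $\Phi_\Lambda(I)\preceq I$. The powers of $\Phi_\Lambda$ are then bounded, so $\rho(\Lambda)\le1$.

(b)$\Rightarrow$(c). If $\sigma=+$, let the columns of $M$ be a basis of a minimal nonzero common invariant subspace of the $\Lambda_j$, and write $\Lambda_jM=M\Lambda_j'$. If $\sigma=-$, do the same for the transposes and write $M^T\Lambda_j=\Lambda_j'M^T$. In both cases $(\Lambda',HM)$ is a zero and $\Lambda'$ is irreducible. The injective map $W\mapsto MWM^T$ intertwines $\Phi^*_{\Lambda'}$ with $\Phi^*_\Lambda$ in the first case, and $\Phi_{\Lambda'}$ with $\Phi_\Lambda$ in the second. Hence $\rho(\Lambda')\le1$.

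If $\rho(\Lambda')<1$, then $P=\sum_{i\ge0}\Phi_{\Lambda'}^i(I)\succ O$ satisfies $\Phi_{\Lambda'}(P)\prec P$. If $\rho(\Lambda')=1$, Lemma \ref{lem:pf} gives $P\succ O$ with $\Phi_{\Lambda'}(P)=P$. The tuple $(P^{1/2}\Lambda'_jP^{-1/2})_j$ is then a removable zero, with matrix $HMP^{-1/2}$ if $\sigma=+$ and $HMP^{1/2}$ if $\sigma=-$.

(c)$\Rightarrow$(a). For either sign, expanding the right-hand side and using Definition \ref{def:zero} gives
\begin{equation}\label{square}
\cF(HH^T)=(T_H-\bar\Lambda S_H)^T(T_H-\bar\Lambda S_H)+S_H^T(I-\bar\Lambda^T\bar\Lambda)S_H\succeq O.
\end{equation}
Finally, $\cG(HH^T)\succeq O$ if $\sigma=+$, and $\cG(HH^T)=O$ if $\sigma=-$. \qed

\subsection{Proof of Proposition \ref{prop:ito}}\label{app:ito}

Suppose that (i) holds, and put $h=B_2u$. Then $h^Tp=0$ on $\cL_1$, so $\xi^T\cF(hh^T)\xi=\sum_i(h^Tq_i)^2\ge0$. Suppose that (ii) holds, and put $\eta=H^Tp$. On $\cL_1$ we have $H^Tf=-\Gamma_0^T\eta-\sum_i\Gamma_i^TH^Tq_i$, and hence
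\[
\xi^T\cF(HH^T)\xi=\sum_i|H^Tq_i-\Gamma_i\eta|^2-\eta^T\Big(\He(\Gamma_0)+\sum_i\Gamma_i^T\Gamma_i\Big)\eta\ge0.
\]
In both cases Proposition \ref{prop:zero}(a) holds, and Theorem \ref{thm:nsf} applies.

Conversely, take a removable zero. Its defining equation says that a linear function of $(p,q,v)$ vanishes on $\cL_1$. That function factors through the constraint defining $\cL_1$. Comparing coefficients, we obtain a matrix $\Upsilon$ with
\begin{gather*}
AH(I+\Lambda_0)+B_2\Upsilon=H(\Lambda_0-I),\qquad A_iH(I+\Lambda_0)+B_{2i}\Upsilon=\sqrt2H\Lambda_i,\\
C_1H(I+\Lambda_0)+D_{12}\Upsilon=O.
\end{gather*}
If $\Lambda_0y=-y$ for some $y\ne0$, then $\Phi_\Lambda(I)\preceq I$ forces $\Lambda_iy=0$ for $i\ge1$, and $u=\Upsilon y$ satisfies (i). Otherwise put $E=(I+\Lambda_0)^{-1}$, $\Gamma_0=(\Lambda_0-I)E$ and $\Gamma_i=\sqrt2\Lambda_iE$, and choose $K$ with $KH=\Upsilon E$. Then (ii) holds, because $\He(\Gamma_0)+\sum_i\Gamma_i^T\Gamma_i=2E^T(\Phi_\Lambda(I)-I)E$. \qed

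\subsection{Proof of Proposition \ref{prop:step}}\label{app:step}

Fix $\gamma$ and the variable of the other side, and write $Q=Q(\gamma)$. The columns of $SV$, $T_jV$ and $U_jV'$ lie in $\im J$. Hence, for every $X\in\Sy^n$, the maps defined by \eqref{reddata} satisfy
\begin{equation}\label{compress}
V^T\cF(X)V=\tilde\cF(J^TXJ),\qquad V'^T\cG(X)V'=\tilde\cG(J^TXJ).
\end{equation}
For a critical zero and $\Xi\in\cK$, substitute $T_j\Xi=S\Xi\Theta_j+N_j$. Since $\sum_j\Theta_j\Theta_j^T=I$ and $\sum_jN_j\Theta_j^T=O$,
\[
\sum_jT_j\Xi\Xi^TT_j^T-S\Xi\Xi^TS^T=\sum_jN_jN_j^T.
\]
Moreover $N_j=JJ^TN_j$. Therefore
\begin{equation}\label{traceid}
\tr\big(\Xi^T(\cF(X)+Q)\Xi\big)\ \mbox{ equals the form \eqref{boundary} at }\tilde X=J^TXJ\qquad(\Xi\in\cK).
\end{equation}
By \eqref{compress}, \eqref{traceid} and a compression of the coupling inequality, every strict solution $X$ gives a strict solution $J^TXJ$ of the reduced problem.

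Conversely, let $\tilde X$ be a strict solution of the reduced problem. Put $X_0=J\tilde XJ^T$ and $\cE=\ker\cF(HH^T)$.

\medskip\noindent\emph{Step 1: it suffices to find $X_1$ such that $J^TX_1J=\tilde X$ and $\cF(X_1)+Q$ is positive definite on $\cE$.}
Consider $X=X_1+\tau HH^T$, which also has $J^TXJ=\tilde X$. In each of the three inequalities that contain $X$, the coefficient of $\tau$ is positive semidefinite. Its kernel is $\cE$ for the dynamic inequality and $\im V'$ for the static one. For the coupling inequality, it consists of the vectors whose component on this side lies in $\im J$. On each kernel the inequality is strict at $X_1$: by assumption, by \eqref{compress}, and by the reduced coupling inequality, respectively. By Lemma \ref{lem:finsler}, $X$ is a strict solution for large $\tau$.

If the zero is stable, \eqref{square} gives $\cE=\im V$, and we take $X_1=X_0$. From now on the zero is critical. Put $\alpha(\xi)=H^TS\xi$. By \eqref{square},
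\[
\cE=\{\xi:H^TT_j\xi=\Lambda_j\alpha(\xi)\mbox{ for all }j\},\qquad\cE\cap\ker\alpha=\im V.
\]
We look for $X_1=X_0+\He(LH^T)+HWH^T$ with $L\in\R^{n\times k}$ and $W\in\Sy^k$. Every such matrix has $J^TX_1J=\tilde X$, and so $\cF(X_1)+Q$ is positive definite on $\im V$.

\medskip\noindent\emph{Step 2: the effect of $W$.}
For $\xi\in\cE$,
\[
\xi^T\cF(HWH^T)\xi=\sigma\,\alpha(\xi)^T(\Phi_\Lambda(W)-W)\,\alpha(\xi).
\]
By Lemma \ref{lem:pf}, the range of $W\mapsto\Phi_\Lambda(W)-W$ is the orthogonal complement of $Z$. So by solving a linear equation for $W$, we can add on $\cE$ any form $\alpha^T\Delta\alpha$ with $\Delta\in\Sy^k$ and $\Delta\bullet Z=0$.

Suppose that $\alpha(\cE)\ne\R^k$. Take $y\ne0$ orthogonal to $\alpha(\cE)$ and
\[
\Delta=\tau'\Big(I-\frac{\tr Z}{y^TZy}\,yy^T\Big).
\]
This adds $\tau'|\alpha|^2$. With $L=O$ and large $\tau'$, Lemma \ref{lem:finsler} on $\cE$ gives the required $X_1$. We may therefore assume that $\alpha(\cE)=\R^k$.

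\medskip\noindent\emph{Step 3: the choice of $L$.}
Let $\cA$ be the set of $\Xi\in\R^{m\times k}$ whose columns lie in $\cE$ and that satisfy $H^TS\Xi=Z^{1/2}$. It is a nonempty affine space, and its directions are the matrices with columns in $\im V$. Hence
\[
\varphi(\Xi)=\tr\big(\Xi^T(\cF(X_0)+Q)\Xi\big)
\]
is a strictly convex quadratic function on $\cA$. For $\Xi\in\cA$ we have $H^TT_j\Xi=\Lambda_jZ^{1/2}=Z^{1/2}\Theta_j$, and so $H^TN_j(\Xi)=O$. Put
\[
\Psi(\Xi)=\sum_jN_j(\Xi)\Theta_j^T=\sum_jT_j\Xi\Theta_j^T-S\Xi.
\]
For $\Xi\in\cA$ we compute
\begin{align*}
\tr\big(\Xi^T\cF(\He(LH^T))\Xi\big)
&=2\sigma\Big(\sum_j\tr(\Theta_j^TZ^{1/2}L^TT_j\Xi)-\tr(Z^{1/2}L^TS\Xi)\Big)\\
&=(2\sigma LZ^{1/2})\bullet\Psi(\Xi).
\end{align*}
The matrix $\Omega=2\sigma LZ^{1/2}$ can be chosen freely. We claim that for some $\Omega$,
\begin{equation}\label{delta}
\delta:=\min_{\Xi\in\cA}\big(\varphi(\Xi)+\Omega\bullet\Psi(\Xi)\big)>0.
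\end{equation}
A point of $\cA$ with $\Psi=O$ is a nonzero element of $\cK$. At such a point $\varphi>0$, by \eqref{traceid} and the positive definiteness of the boundary block. If such points exist, then $\varphi$ has a positive minimum over them. Let $\Omega$ be a Lagrange multiplier for the affine constraint $\Psi=O$. By convexity, $\delta$ equals that minimum. If no such point exists, the affine space $\Psi(\cA)$ misses the origin. Then some $\Omega_0$ has $\Omega_0\bullet\Psi=1$ throughout $\cA$, and a large multiple of $\Omega_0$ gives \eqref{delta}. This proves the claim, and we fix the corresponding $L$.

\medskip\noindent\emph{Step 4: the choice of $W$.}
The form $\cF(X_0+\He(LH^T))+Q$ is positive definite on $\cE\cap\ker\alpha$. It therefore has a Schur complement $M\in\Sy^k$, given by
\[
y^TMy=\min\big\{\xi^T\big(\cF(X_0+\He(LH^T))+Q\big)\xi:\ \xi\in\cE,\ \alpha(\xi)=y\big\}.
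\]
The minimization in \eqref{delta} separates over the columns of $\Xi$, so $\delta=\tr(Z^{1/2}MZ^{1/2})=M\bullet Z$. Thus $\Delta=(\delta/\tr Z)I-M$ satisfies $\Delta\bullet Z=0$. Choose $W$ for this $\Delta$ as in Step 2. The Schur complement of $\cF(X_1)+Q$ on $\cE$ is then $(\delta/\tr Z)I\succ O$. Hence $\cF(X_1)+Q$ is positive definite on $\cE$, and Step 1 completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:riccati}}\label{app:riccati}

By Theorems \ref{thm:known} and \ref{thm:main}, we have to characterize $\tilde\cX(\gamma)\ne\emptyset$. If the final order is zero, the assertion just restates the final inequalities, so assume that it is positive. Put $M(X)=\tilde\cF(X)+\tilde Q(\gamma)$. Its lower blocks are $M_{21}(X)$ and $M_{22}(X)$, and \eqref{riccati} says that the Schur complement of $M_{22}(X)$ vanishes.

For a matrix $E$, let $G_E=\binom{I}{E}$, and let $\Phi_E$ be the map associated with the tuple $(\hat A_j+\hat B_jE)_j$. Call $E$ \emph{stable} if this tuple has $\rho<1$. We have
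\[
G_E^TM(X)G_E=\Phi_E(X)-X+G_E^T\tilde Q(\gamma)G_E.
\]
For stable $E$, let $X_E$ be the unique matrix at which this expression vanishes. Since $(\mathrm{id}-\Phi_E)^{-1}=\sum_i\Phi_E^i$ preserves the order,
\begin{equation}\label{dominate}
M(X)\succeq O\quad\Longrightarrow\quad X\preceq X_E.
\end{equation}

Let $X$ be a stabilizing solution, and put $E=-M_{22}(X)^{-1}M_{21}(X)$. Then $M(X)\succeq O$, $\ker M(X)=\im G_E$ and $X=X_E$. So \eqref{dominate} gives uniqueness. Let $D$ solve $D-\Phi_E(D)=I$. Then $G_E^T\tilde\cF(-D)G_E=I$, and Lemma \ref{lem:finsler} gives $M(X-\varepsilon D)\succ O$ for small $\varepsilon>0$. If $X$ satisfies the two strict inequalities of the theorem, then so does $X-\varepsilon D$ for small $\varepsilon$. Hence $\tilde\cX(\gamma)\ne\emptyset$.

Conversely, let $X_0\in\tilde\cX(\gamma)$. Some $Y\succeq O$ satisfies
\begin{equation}\label{gram}
\tilde SY\tilde S^T-\sum_j\tilde T_jY\tilde T_j^T\succ O.
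\end{equation}
Otherwise, separating the cone of left-hand sides from the positive definite matrices would give a nonzero $\hat X\succeq O$ with $\tilde\cF(\hat X)\succeq O$. Since $\sigma=+$, we would also have $\tilde\cG(\hat X)\succeq O$, contrary to Proposition \ref{prop:zero}.

For any $Y\succeq O$ that satisfies \eqref{gram}, we have $Y_{11}\succ O$. With $E=Y_{21}Y_{11}^{-1}$ we have $Y\succeq G_EY_{11}G_E^T$. Therefore $\Phi_E^*(Y_{11})\prec Y_{11}$, and $E$ is stable.

Now maximize $\tr X$ subject to $M(X)\succeq O$. By \eqref{dominate} the superlevel sets are compact, so a maximizer $X$ exists. This problem is strongly feasible because of $X_0$. Its dual constraints are that $Y\succeq O$ and that the left-hand side of \eqref{gram} equals $I$. They are satisfied by $G_E\big(\sum_i(\Phi_E^*)^i(I)\big)G_E^T$ for any stable $E$. Theorem \ref{thm:alt} thus gives a dual optimal $Y$, and $M(X)Y=O$.

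Form the stable matrix $E$ from this $Y$ as above. The first block column of $M(X)Y=O$ gives $M(X)G_E=O$. Hence $X=X_E$, and $X\succeq X_0$ by \eqref{dominate}. The maps $M_{22}$ and $\tilde\cG$ are order preserving, so
\[
X\succ O,\qquad M_{22}(X)\succ O,\qquad\tilde\cG(X)+\tilde R(\gamma)\succ O.
\]
Finally, $M(X)G_E=O$ says that $E=-M_{22}(X)^{-1}M_{21}(X)$ and that \eqref{riccati} holds. So $X$ is the stabilizing solution. \qed

\end{document}
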